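# PENALIZED LIKELIHOOD FUNCTIONAL REGRESSION WITH POSSIBLY INFINITE FISHER INFORMATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider exponential family regression on a functional predictor when the cumulant function satisfies $|b'''|\le\kappa b''$, as in Gaussian, logistic, and Poisson regression. Standardized linear functionals of the predictor need only have bounded moments of some order $q>2$, so the Fisher information can be infinite. When the eigenvalues of the covariance relative to the roughness penalty decay as $j^{-2a}$, the penalized likelihood estimator is shown to keep the minimax prediction rate $n^{-2a/(2a+1)}$ over Sobolev balls. Under a further regularity condition on the most informative observations, the local minimax rate for the coefficient function in the prediction norm is determined. It is faster than the classical rate exactly when the mean conditional variance of the response is infinite, and the estimator attains it with a data-driven smoothing parameter. In Poisson regression with Laplace scores, every exponent in $[2a/(2a+1),2a)$ occurs.

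*Key words and phrases:* Adaptive estimation, generalized functional regression, heavy tails, local minimax rate, penalized likelihood, Poisson regression.

## 1. Introduction

Prediction in the functional linear model is by now well understood. Crambes, Kneip, and Sarda (2009), Yuan and Cai (2010), and Cai and Yuan (2012) obtained optimal rates for roughness penalty estimators. The minimax rate is $n^{-2a/(2a+1)}$, where $j^{-2a}$ is the order of the $j$th eigenvalue of the covariance relative to the penalty. Our concern is what becomes of this rate when the response comes from an exponential family.

Cardot and Sarda (2005) derived convergence rates for penalized splines in that setting. Du and Wang (2014) showed that the minimax rate is again $n^{-2a/(2a+1)}$ and that penalized likelihood attains it. They assumed Sacks–Ylvisaker conditions, bounded kurtosis, and a cumulant function $b$ with $b''$ bounded away from zero and infinity. The last condition excludes logistic and Poisson regression. Shang and Cheng (2015) developed inference under two-sided bounds on the conditional information and an exponential moment of the predictor. Dou, Pollard, and Zhou (2012) allowed unbounded $b''$ in estimating the slope, for Gaussian predictors. The closest result known to us is that of Wu, Luo, and Zhang (2026). They obtain the rate $n^{-2a/(2a+1)}$ for a class of families that includes the Poisson, with extensions to other losses and many predictors, but require sub-Gaussian predictors.

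These tail conditions reflect a real difficulty. For Lipschitz losses such as the logistic loss, moment conditions on the design are known to suffice (Chinot, Lecué, and Lerasle (2020)). In Poisson regression, however, a linear predictor with exponential tails can already make the Fisher information infinite and the expected log likelihood undefined. Even in finite dimensions, Lerasle and Roche (2026), who treat Gaussian designs, point to sub-Gaussian tails as the natural limit of their setting. Yet an observation with a large mean count is nearly noiseless on the scale of the linear predictor, and such observations ought to help.

We prove two results. First, penalized likelihood keeps the rate $n^{-2a/(2a+1)}$ whenever $|b'''|\le\kappa b''$ and the predictor satisfies a moment condition of any order $q>2$. No integrability of the response is needed. Second, suppose that the predictor stays regular when the informative observations are given more weight, in the sense of condition B4 below. Then the local minimax rate for the coefficient function, in the norm used by Du and Wang, is $k_n^{-2a}$, where $k_n$ solves
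$$
n\,E\min\{\operatorname{Var}(Y|X),\,k^{2a}\}=k^{2a+1}.
$$
A smoothing parameter computed from the data attains this rate without knowledge of $a$ or of the tails. Our bound for the intercept can be larger, by a logarithmic factor in the examples.

Several ingredients are borrowed. The condition on $b$ is the generalized self-concordance of Bach (2010). Curvature is bounded below by the small-ball method of Koltchinskii and Mendelson (2015) and Mendelson (2015). Like Du and Wang, we compare the estimator with a linear statistic, and we localize by convexity as in Hjort and Pollard (1993). The additional step is to absorb the nonlinear remainder of each observation into its own curvature, at a cost that does not grow with its variance.

Section 2 describes the model and Section 3 the choice of the smoothing parameter. Section 4 states the lower and upper bounds, and Section 5 evaluates them for Poisson regression. Section 6 lists some limitations. All proofs are in the Appendices.

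## 2. The Model

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$, where $X$ is a centered random function on $[0,1]$ with covariance $K$ and $E\int X^2<\infty$. Write $\langle X,\beta\rangle=\int_0^1X\beta$. Let $W_2^m$ be the Sobolev space of order $m\ge1$. For $\theta=(\alpha,\beta)$ in $\Theta=\mathbb R\times W_2^m$, put $\eta(X;\theta)=\alpha+\langle X,\beta\rangle$. Given $X$, the response has density
$$
\exp\{y\,\eta(X;\theta_0)-b(\eta(X;\theta_0))\} \tag{2.1}
$$
with respect to a fixed measure, where $\theta_0=(\alpha_0,\beta_0)\in\Theta$. A known dispersion parameter can be removed by rescaling $Y$ and $b$.

With $J(\theta)=J(\beta)=\int_0^1(\beta^{(m)})^2$, the penalized likelihood estimator $\hat\theta=(\hat\alpha,\hat\beta)$ minimizes
$$
\frac1n\sum_{i=1}^n\{b(\eta(X_i;\theta))-Y_i\,\eta(X_i;\theta)\}+\frac\lambda2J(\beta) \tag{2.2}
$$
over $\Theta$. We set $\hat\theta=0$ if there is no unique minimizer.

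Let $\|\beta\|_K^2=E\langle X,\beta\rangle^2$. For identifiability we assume throughout that $\|\beta\|_K>0$ when $\beta\ne0$. Let $\mathcal H_0$ be the polynomials of degree less than $m$, and $\mathcal H_1$ their $K$-orthogonal complement in $W_2^m$. On $\mathcal H_1$, the norm $J^{1/2}$ is equivalent to the Sobolev norm and the form $\|\cdot\|_K^2$ has finite trace. Hence $\mathcal H_1$ has a $J$-orthonormal basis $\psi_1,\psi_2,\dots$ that is $K$-orthogonal, with $\rho_j=\|\psi_j\|_K^2$ nonincreasing and summable. The effective dimension is
$$
d(\mu)=m+1+\sum_{j\ge1}\frac{\rho_j}{\rho_j+\mu},\qquad\mu>0 .
$$

## 3. Estimation

For fixed $\lambda$, the representer theorem of Yuan and Cai (2010) reduces (2.2) to a finite-dimensional convex problem. Du and Wang (2014) describe its solution by Newton's method. It remains to choose $\lambda$.

Define the variance function by $V(b'(\eta))=b''(\eta)$. If $|b'''|\le\kappa b''$, then $V$ is $\kappa$-Lipschitz. Extend it by continuity to the closure of $b'(\mathbb R)$, and as a constant beyond each finite endpoint. Put $\hat w_i=1+V(Y_i)$. Thus $\hat w_i=1$ for binary data and $\hat w_i=1+Y_i$ for Poisson data.

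Let $X_i^{(-m)}$ be the $m$-fold integral of $X_i$ from $0$. Let $\hat\rho_1\ge\dots\ge\hat\rho_n$ be the eigenvalues of the matrix with entries
$$
(\hat w_i\hat w_j)^{1/2}\int_0^1X_i^{(-m)}(t)X_j^{(-m)}(t)\,dt,
$$
and let $\hat\rho_j=0$ for $j>n$. We take
$$
\hat k=\min\{j\ge1:\hat\rho_j\le j\},\qquad \hat\lambda=n^{-1}2^{\lceil\log_2\hat k\rceil}. \tag{3.1}
$$
Cai and Yuan (2012) chose $\lambda$ from empirical eigenvalues in the linear model. The weights in (3.1) make the choice respond to the tails of the response as well.

## 4. Minimax Rate of Convergence

The error in predicting the linear predictor at a new curve is
$$
\|\hat\theta-\theta_0\|^2=(\hat\alpha-\alpha_0)^2+\|\hat\beta-\beta_0\|_K^2 .
$$
The second term is the loss of Du and Wang (2014). When $b''$ is bounded, the sum bounds the squared error of the predicted mean response up to a constant. In Poisson regression it is the mean squared logarithm of the ratio of the predicted to the true mean.

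Let $\Theta(R)=\{\theta:\|\theta\|^2+J(\theta)\le R^2\}$. We say that $U_n=O_p(x_n)$ uniformly over a parameter set if $\lim_{C\to\infty}\limsup_n\sup_\theta P_\theta(U_n>Cx_n)=0$, where $x_n$ may depend on $\theta$.

For a given $\theta$, let $w=b''(\eta(X;\theta))=\operatorname{Var}(Y|X)$. For $T>0$, define the truncated information and a reweighted law of $X$ by
$$
I(T)=E\min(w,T),\qquad dP^{(T)}=\frac{\min(w,T)}{I(T)}\,dP .
$$
We use the following conditions.

**B1.** The function $b$ is finite on $\mathbb R$, $b''>0$, and $|b'''|\le\kappa b''$ for some $\kappa\ge1$.

**B2.** For some $q>2$ and $L<\infty$, $(E|\langle X,\beta\rangle|^q)^{1/q}\le L\|\beta\|_K$ for all $\beta\in W_2^m$.

**B3.** For some $a>1/2$, $\rho_j\asymp j^{-2a}$.

**B4.** At the parameter under consideration there are $c_0\in(0,1]$ and an integer $p$ such that, for every $T\ge1$,

(a) $P^{(T)}(|\alpha+\langle X,\beta\rangle|\ge c_0\|\beta\|_K)\ge c_0$ for all $(\alpha,\beta)\in\Theta$;

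(b) $E^{(T)}\langle X,\beta\rangle^2\le\|\beta\|_K^2/c_0$ for all $\beta$ in a closed subspace $\mathcal S\subset W_2^m$ of codimension at most $p$.

Condition B1 holds for Gaussian, binomial, and Poisson responses, and it follows from condition A2 of Du and Wang. Their condition A4 gives B2 with $q=4$. Their Sacks–Ylvisaker conditions of order $r-1$ give B3 with $a=m+r$ (Yuan and Cai (2010)). Condition B4 says that reweighting collapses no direction of $X$ and inflates only finitely many. The next result gives sufficient conditions for it.

**Proposition 1.** *Under* B1 *and* B2*, condition* B4 *holds with common constants on $\Theta(R)$ in each of the following cases.*

(i) *The function $b''$ is bounded.*

(ii) *$X=\sum_{l=1}^p\xi_l\phi_l+G$, where $p\ge0$, $\phi_l\in L_2$, and the vector $\xi$ and the process $G$ are independent, centered, and square integrable. The vector $\xi$ has a density on $\mathbb R^p$ with Lipschitz logarithm, and $\sup_{\Theta(R)}E\exp\{\kappa q|\langle G,\beta\rangle|/(q-2)\}<\infty$.*

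Case (ii) with $p=0$ covers all sub-Gaussian predictors.

Define $k_n(\theta)$ as the positive root of
$$
nE\min(wk^{-2a},1)=k,\qquad\text{that is,}\qquad nI(k^{2a})=k^{2a+1}. \tag{4.1}
$$
The root exists and is unique because the left side of the first equation is positive, bounded, continuous, and nonincreasing in $k$. We begin with the lower bound.

**Theorem 1.** *Assume* B1–B3*, and let* B4(b) *hold at $\theta_*=(\alpha_*,\beta_*)$. For any $R_0>0$, let $\mathcal N=\{(\alpha_*,\beta):\|\beta-\beta_*\|_K^2+J(\beta-\beta_*)\le R_0^2\}$. Then, for every positive sequence $c_n\to0$,*
$$
\lim_{n\to\infty}\inf_{\hat\beta}\sup_{\theta\in\mathcal N}P_\theta\Big(\|\hat\beta-\beta\|_K^2\ge c_n\big[\min\{k_n(\theta),k_n(\theta_*)\}\big]^{-2a}\Big)=1,
$$
*where the infimum is over all estimators, including those that use $\theta_*$ and the law of $X$.*

The first upper bound needs neither B3 nor B4.

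**Theorem 2.** *Assume* B1 *and* B2*. Let $\lambda\to0$ be nonrandom, with $d(\lambda)=O(n^{1-\zeta})$ for some $\zeta>0$. Then, uniformly over $\theta_0\in\Theta(R)$,*
$$
\|\hat\theta-\theta_0\|^2=O_p\big(\lambda+d(\lambda)/n\big).
$$

Under B3 we have $d(\mu)\le C(1+\mu^{-1/(2a)})$, so $\lambda\asymp n^{-2a/(2a+1)}$ gives the rate $n^{-2a/(2a+1)}$. At $\theta_*=0$ the weight $w$ is constant and B4(b) is trivial. Theorem 1 then shows that this is the minimax rate over $\Theta(R)$ for every family and every design satisfying B1–B3.

The second upper bound matches Theorem 1 in every neighborhood on which B4 holds uniformly.

**Theorem 3.** *Assume* B1–B3*, and let* B4 *hold with common constants on a set $\Theta_1\subset\Theta(R)$. Write $k_n=k_n(\theta_0)$. Let $\lambda=\hat\lambda$ be given by* (3.1)*, or let $\lambda\asymp k_n/n$ be nonrandom. Then, uniformly over $\theta_0\in\Theta_1$,*
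$$
\|\hat\beta-\beta_0\|_K^2=O_p(k_n^{-2a}). \tag{4.2}
$$
*If $s_n\ge1$ satisfies $P(|\langle X,\beta\rangle|>s_n\|\beta\|_K)\le k_n/(2n)$ for all $\beta$, then also*
$$
(\hat\alpha-\alpha_0)^2=O_p\big(\min\{k_n/n,\ s_n^2k_n^{-2a}\}\big). \tag{4.3}
$$

By B2, one can always take $s_n=L(2n/k_n)^{1/q}$. Since $k_n\to\infty$, equation (4.1) gives $k_n^{2a+1}/n\to Ew$. If $Ew<\infty$, both (4.2) and (4.3) are $O_p(n^{-2a/(2a+1)})$. If $Ew=\infty$, the rate in (4.2) is of strictly smaller order.

## 5. Application: Poisson Regression

Here $w=\exp\{\eta(X;\theta_0)\}$ and $I(T)=\int_0^TP(w>u)\,du$. We assume B3 in both examples.

*Laplace scores.* Let $X=\sum_j\sigma_j\xi_j\phi_j$, where $(\phi_j)$ is an orthonormal basis of $L_2$, $\sigma_j>0$, $\sum\sigma_j^2<\infty$, and the $\xi_j$ are independent with density $e^{-|x|}/2$. For instance, $K$ can be the Brownian covariance, and then $a=m+1$. Condition B2 holds with $q=4$. With $x_j=\sigma_j\langle\phi_j,\beta\rangle$,
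$$
Ee^{t\langle X,\beta\rangle}=\prod_j(1-t^2x_j^2)^{-1},\qquad |t|\max_j|x_j|<1. \tag{5.1}
$$
As $p\to\infty$, $\sum_{j>p}x_j^2\to0$ uniformly on $\Theta(R)$. Hence Proposition 1(ii) applies for every $R$, with $p$ large.

Take $\beta=\beta_0\ne0$, put $\gamma=1/\max_j|x_j|$, and suppose that the maximum is attained only once. Then $\eta(X;\theta_0)=\xi/\gamma+U$, where $\xi$ is standard Laplace, $U$ is independent of $\xi$, and $Ee^{\gamma U}<\infty$ by (5.1). It follows that $P(w>u)\asymp u^{-\gamma}$ for $u\ge1$. So $I(T)$ is of order $1$, $\log T$, or $T^{1-\gamma}$ according as $\gamma>1$, $\gamma=1$, or $\gamma<1$. By (4.1), the local minimax rate is
$$
k_n^{-2a}\asymp
\begin{cases}
n^{-2a/(2a+1)},&\gamma>1,\\
(n\log n)^{-2a/(2a+1)},&\gamma=1,\\
n^{-2a/(2a\gamma+1)},&\gamma<1.
\end{cases}
$$
Thus, for a fixed design and a fixed smoothness, the exponent changes continuously with the size of $\beta_0$. By (5.1), we may take $s_n=\log(8n)$ in (4.3).

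*One Student score.* Let $X=\xi\phi+G$, where $G$ is a centered Gaussian process and $\xi$ is an independent $t$ variable with $\nu>2$ degrees of freedom. Then B2 holds for $2<q<\nu$, and Proposition 1(ii) applies with $p=1$. If $\langle\phi,\beta_0\rangle\ne0$, then $P(w>u)\asymp(\log u)^{-\nu}$ for large $u$. Hence $I(T)\asymp T(\log T)^{-\nu}$ and
$$
k_n^{-2a}\asymp n^{-2a}(\log n)^{2a\nu}.
$$
Here $s_n$ can be taken of the order of a power of $\log n$. Apart from the logarithm, this is the rate of recovery from $n$ noiseless Gaussian measurements (Hinrichs et al. (2021)).

## 6. Discussion

The smoothness $m$ has been taken as known, and we have determined rates rather than constants. We do not know whether the factor $s_n^2$ in (4.3) can be removed when $Ew=\infty$.

Condition B4 is not designed for predictors in which a large mean response inflates all directions at once, such as scale mixtures of Gaussian processes. Theorem 2 applies to them whenever B2 holds, but their local rate is not determined here. The guarantee for the rule (3.1) also relies on B4.

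## Appendices

The constants $c,C>0$ may change from line to line. They do not depend on $n$ or on $\theta_0$ in the set considered, and $n$ is taken large. We write $\eta_i(\delta)=\eta(X_i;\delta)$, $\eta_{0i}=\eta_i(\theta_0)$, $w_i=b''(\eta_{0i})$, and $Z_i=Y_i-b'(\eta_{0i})$. A quadratic form and its bilinear form share one symbol. Condition B1 gives
$$
e^{-\kappa|x|}\le b''(\eta+x)/b''(\eta)\le e^{\kappa|x|}. \tag{A.1}
$$
The lemmas are proved in Appendix B.

**Lemma A.1.** Under B1 and B2, uniformly over $\theta_0\in\Theta(R)$ and $\delta=(\alpha,\beta)\in\Theta$,
$$
I(1)\ge c,\qquad P^{(1)}(|\eta(X;\delta)|\ge\|\delta\|/2)\ge c,\qquad E^{(1)}\langle X,\beta\rangle^2\le C\|\beta\|_K^2 .
$$
Moreover, $k_n^{2a+1}\ge cn$ and $k_n/n\to0$ uniformly.

### A.1. Proof of Theorem 1

In this proof $w$, $w_i$, $I$, and $P^{(T)}$ refer to $\theta_*$. Put $k=k_n(\theta_*)$, $T=k^{2a}$, and $D=\lceil\Lambda k\rceil$, where the constant $\Lambda\ge1$ is chosen below.

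We first construct a prior. Choose $K$-orthonormal functions $f_1,\dots,f_D$ in $\mathcal S\cap\operatorname{span}\{\psi_1,\dots,\psi_{D+p}\}$. On their span, $J(\beta)\le\|\beta\|_K^2/\rho_{D+p}\le CD^{2a}\|\beta\|_K^2$. Let $g\sim N(0,I_D)$ be independent of the $X_i$, and set
$$
\beta_g=\beta_*+\sigma\sum_{l=1}^Dg_lf_l,\qquad\theta_g=(\alpha_*,\beta_g),\qquad\sigma^2=c_*D^{-2a-1}.
$$
For a small enough constant $c_*\le1$, the event $|g|^2\le2D$ implies $\theta_g\in\mathcal N$. Its probability tends to one. Note that $\sigma^2D\le1/T$.

On this event $\|\beta_g-\beta_*\|_K^2\le2/T$. By (A.1), Jensen's inequality, and B4(b),
$$
E\min\{b''(\eta(X;\theta_g)),T\}\ge I(T)\exp\{-\kappa E^{(T)}|\langle X,\beta_g-\beta_*\rangle|\}\ge I(T)/2,
$$
where the expectations are over $X$. So the left side of the first equation in (4.1), evaluated at $\theta_g$ and $k/2$, is at least $nI(T)/(2T)=k/2$. Therefore
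$$
k_n(\theta_g)\ge k/2\quad\text{when }|g|^2\le2D. \tag{A.2}
$$

Next we set aside the most informative observations. Let $a_i=\sigma(\langle X_i,f_l\rangle)_{l\le D}\in\mathbb R^D$ and $W=\{i:w_i>T\text{ or }|a_i|>1\}$. By (4.1) and Lemma A.1,
$$
E|W|\le nI(T)/T+n\sigma^2D\le k+n/T\le C_1k,
$$
where $C_1\ge1$ does not depend on $\Lambda$. Take $\Lambda=4C_1$. Since $|W|$ is binomial with mean at most $D/4$, Chebyshev's inequality gives $P(|W|>D/2)\to0$.

Let $\mathbb P$ be the joint law of $g$ and the data generated at $\theta_g$. Define $\mathbb Q$ in the same way, except that the responses with $i\notin W$ are generated at $\theta_*$. The Kullback–Leibler divergence of the law with canonical parameter $\eta+x$ from that with parameter $\eta$ is
$$
\int_0^xt\,b''(\eta+t)\,dt\le \tfrac12 b''(\eta)x^2e^{\kappa|x|}.
$$
Given the design, $x=a_i'g$ is $N(0,|a_i|^2)$, and $|a_i|\le1$ for $i\notin W$. Hence B4(b) yields
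$$
\mathcal K(\mathbb P,\mathbb Q)\le CE\sum_{i\notin W}w_i|a_i|^2\le CnI(T)\sigma^2D\le Ck .
$$

Fix an estimator and let $\mathcal E=\{|W|\le D/2,\ \|\hat\beta-\beta_g\|_K^2<4^ac_nk^{-2a}\}$. Let $\hat g$ be the coordinate vector of the $K$-orthogonal projection of $(\hat\beta-\beta_*)/\sigma$ on the span of the $f_l$. On $\mathcal E$ we have $|\hat g-g|^2\le Cc_nD$.

Under $\mathbb Q$ and given the design, the responses depend on $g$ only through its projection on $\operatorname{span}\{a_i:i\in W\}$. Given the data, the orthogonal component of $g$ is therefore standard normal, in a dimension $D'$ that is at least $D/2$ when $|W|\le D/2$. A ball of radius $u$ has $N(0,I_{D'})$-probability at most $(eu^2/D')^{D'/2}$, by comparison with its volume. Thus $\mathbb Q(\mathcal E)\le(Cc_n)^{D/4}$.

As in Fano's lemma, the data processing inequality gives
$$
\mathbb P(\mathcal E)\le\frac{\mathcal K(\mathbb P,\mathbb Q)+\log2}{\log\{1/\mathbb Q(\mathcal E)\}}\le\frac{C}{\log\{1/(Cc_n)\}}\to0,
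$$
uniformly over estimators. So, with $\mathbb P$-probability tending to one, $|g|^2\le2D$ and $\|\hat\beta-\beta_g\|_K^2\ge c_n(k/2)^{-2a}$. In view of (A.2), this proves the theorem. ∎

### A.2. Proof of Theorem 2

The first lemma bounds the empirical curvature from below. For $s\in[1,\infty]$ and $\delta=(\alpha,\beta)$, let $|\delta|_s^2=\alpha^2/s^2+\|\beta\|_K^2$.

**Lemma A.2.** Let $(u_i,X_i)$ be i.i.d. copies of $(u,X)$, with $0\le u\le1$ and $\bar n=nEu>0$. Define a law of $X$ by $\tilde Ef(X)=E\{uf(X)\}/Eu$. Suppose that $\tilde P(|\eta(X;\delta)|\ge c_0|\delta|_s)\ge c_0$ for all $\delta$, and that B4(b) holds with $\tilde E$ in place of $E^{(T)}$. Then for each $\mu>0$, with probability at least $1-C\{d(\mu)/\bar n\}^{1/2}$,
$$
\sum_{i=1}^nu_i\min\{\eta_i(\delta)^2,1\}+\bar n\mu J(\delta)\ge c\,\bar n|\delta|_s^2\quad\text{whenever }|\delta|_s\le1 .
$$
Here $c$ and $C$ depend only on $c_0$ and $p$.

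The second lemma turns curvature into an error bound. It places no upper bound on the $w_i$. Put $\tau=n\lambda$ and
$$
S(\delta)=\sum_{i=1}^nw_i\min\{\eta_i(\delta)^2,1\}.
$$

**Lemma A.3.** Assume B1 and B2, and let $\theta_0\in\Theta(R)$. Let $\tau>0$ and $N_0,N\ge n$ be nonrandom, and put $d=d(\tau/N)$. Suppose that, uniformly over the $\theta_0$ considered, $(\tau+d)/n\to0$ and $d/N=O(n^{-\zeta})$ for some $\zeta>0$. For $\delta=(\alpha,\beta)$ and a constant $\bar c>0$, define
$$
B(\delta)=N_0\alpha^2+N\|\beta\|_K^2+\tau J(\beta),
$$
$$
\Omega=\{S(\delta)+\tau J(\delta)\ge\bar cB(\delta)\text{ whenever }\|\delta\|\le1\}.
$$
For every $\varepsilon>0$ there is $C$ such that, for large $n$, the following holds on $\Omega$ outside an event of probability $\varepsilon$: (2.2) has a unique minimizer, and
$$
N_0(\hat\alpha-\alpha_0)^2+N\|\hat\beta-\beta_0\|_K^2\le C(\tau+d).
$$

Apply Lemma A.2 with $u=\min(w,1)$, $s=1$, and $\mu=\lambda$. Its hypotheses hold by Lemma A.1, and $cn\le\bar n\le n$. Whenever $d(\lambda)/n\to0$, it follows that with probability tending to one,
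$$
S(\delta)+\tau J(\delta)\ge cn\|\delta\|^2\quad\text{for }\|\delta\|\le1. \tag{A.3}
$$
The left side is also at least $\tau J(\delta)$. Hence $P(\Omega)\to1$ for $N_0=N=n$ and a suitable $\bar c$. Lemma A.3 gives $n\|\hat\theta-\theta_0\|^2=O_p(n\lambda+d(\lambda))$. ∎

### A.3. Proof of Theorem 3

Write $k=k_n$ and $T=k^{2a}$, and fix $\varepsilon>0$. Constants may now depend on $\varepsilon$.

*Nonrandom $\tau\asymp k$.* Since $a>1/2$, we have $d(\tau/n)/n\to0$. So (A.3) holds with probability tending to one.

Now take $u=\min(w/T,1)$. Then $\bar n=k$ and $\tilde P=P^{(T)}\le(n/k)P$. We check the small-ball hypothesis of Lemma A.2 for $s=s_n$. If $|\alpha|\le2s_n\|\beta\|_K$, then $|\delta|_{s_n}\le3\|\beta\|_K$ and B4(a) applies. Otherwise, the definition of $s_n$ shows that $|\eta(X;\delta)|\ge|\alpha|/2\ge|\delta|_{s_n}/3$ with $P^{(T)}$-probability at least $1/2$. The hypothesis thus holds with $c_0/3$.

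Take $\mu=\Lambda/T$. By B3, $d(\mu)/k\le C(k^{-1}+\Lambda^{-1/(2a)})$. So the exceptional probability in Lemma A.2 is at most $\varepsilon$ when the constant $\Lambda$ is large. Multiplying the conclusion by $T$ and using $Tu_i\le w_i$, we get
$$
S(\delta)+\Lambda kJ(\delta)\ge ck^{2a+1}|\delta|_{s_n}^2\quad\text{for }\|\delta\|\le1. \tag{A.4}
$$

Together, (A.3) and (A.4) imply $\Omega$, for a suitable $\bar c$, with
$$
N=\max(n,k^{2a+1}),\qquad N_0=\max(n,k^{2a+1}/s_n^2).
$$
By Lemma A.1, $N\asymp k^{2a+1}$. Hence $d=d(\tau/N)\le Ck=o(n)$ and $d/N\le Cn^{-2a/(2a+1)}$. Lemma A.3 gives (4.2) and (4.3).

*Data-driven $\tau$.* It suffices to show that $ck\le\hat k\le Ck$ with probability at least $1-2\varepsilon$. On that event, $n\hat\lambda$ is one of a bounded number of nonrandom powers of two, each of order $k$. A union bound then completes the proof.

Let $\mathcal H'=\{\beta\in W_2^m:\beta^{(l)}(1)=0,\ 0\le l<m\}$, which has codimension $m$. On $\mathcal H'$, integration by parts gives $\langle X_i,\beta\rangle=(-1)^m\int X_i^{(-m)}\beta^{(m)}$. So the $\hat\rho_j$ are the eigenvalues, relative to $J$, of the form $Q(\beta)=\sum_i\hat w_i\langle X_i,\beta\rangle^2$ on $\mathcal H'$.

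Since $|V(Y_i)-w_i|\le\kappa|Z_i|$ and $E(Z_i^2|X_i)=w_i$,
$$
E(\hat w_i|X_i)\le C(1+w_i),\qquad P\{\hat w_i\ge w_i/(8\kappa^2)\,|\,X_i\}\ge1/2. \tag{A.5}
$$
The second bound is trivial if $w_i\le8\kappa^2$. Otherwise it follows from $P(\kappa|Z_i|>w_i/2\,|\,X_i)\le4\kappa^2/w_i$.

For the upper bound on $\hat k$, let $\mathcal U$ be the intersection of $\mathcal H'$, $\mathcal S$, and the closed span of $\{\psi_l:l>k\}$. Its codimension in $\mathcal H'$ is at most $m+p+k$. Let $Q_0$ be the part of $Q$ that comes from indices with $w_i\le T$. By (A.5) and B4(b), the trace of $Q_0$ on $(\mathcal U,J)$ has expectation at most
$$
C\{n+nI(T)\}\sum_{l>k}\rho_l\le Ck^2 .
$$
The expected number of indices with $w_i>T$ is at most $k$. So, with probability at least $1-\varepsilon$, the trace is at most $Ck^2$ and there are at most $Ck$ such indices.

Within $\mathcal U$, impose orthogonality to the first $\lceil k\rceil$ eigenvectors of $Q_0$, and impose $\langle X_i,\beta\rangle=0$ whenever $w_i>T$. This leaves a subspace of codimension at most $Ck$ in $\mathcal H'$, on which $Q\le CkJ$. By the min–max principle, $\hat\rho_j\le Ck$ for $j>Ck$. Hence $\hat k\le Ck$.

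For the lower bound, take $u_i=\min(w_i/T,1)\,1\{\hat w_i\ge w_i/(8\kappa^2)\}$. By (A.5), $k/2\le\bar n\le k$ and $1/2\le d\tilde P/dP^{(T)}\le2$. Apply Lemma A.2 with $s=\infty$ and $\mu=\Lambda/T$, where $\Lambda$ is large. By homogeneity and $Tu_i\le8\kappa^2\hat w_i$, with probability at least $1-\varepsilon$,
$$
Q(\beta)\ge ck^{2a+1}\|\beta\|_K^2-\Lambda kJ(\beta)\quad\text{for all }\beta .
$$
The space $\mathcal H'\cap\operatorname{span}\{\psi_1,\dots,\psi_{j+m}\}$ has dimension at least $j$, and $\|\beta\|_K^2\ge\rho_{j+m}J(\beta)$ on it. Therefore $\hat\rho_j\ge ck^{2a+1}(j+m)^{-2a}-\Lambda k$. This exceeds $j$ for all $j\le c'k$ if $c'$ is small enough, so $\hat k>c'k$. ∎

### A.4. Proof of Proposition 1

In case (i) we have $cP^{(1)}\le P^{(T)}\le CP$ for $T\ge1$, and B4 follows from Lemma A.1.

In case (ii), regard $P^{(T)}$ as a law of $(\xi,G)$ and put $U_0=\langle G,\beta_0\rangle$. By (A.1), $\log\min(b'',T)$ is $\kappa$-Lipschitz. So under $P^{(T)}$, the conditional law of $G$ given $\xi$ has a density, with respect to the original law of $G$, that lies between
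$$
C^{-1}e^{-\kappa|U_0|}\quad\text{and}\quad Ce^{\kappa|U_0|}. \tag{A.6}
$$
Take $\mathcal S=\{\beta:\langle\phi_l,\beta\rangle=0,\ l\le p\}$. The upper bound in (A.6), Hölder's inequality, and B2 give B4(b).

For B4(a), let $z=(\langle\phi_l,\beta\rangle)_{l\le p}$, so that $\|\beta\|_K^2=E(z'\xi)^2+E\langle G,\beta\rangle^2$. Suppose first that the second term is at least $\|\beta\|_K^2/2$. By Jensen's inequality, $\|\langle G,\beta\rangle\|_q\le L\|\beta\|_K$. Inequality (B.1) below then gives $P(|y+\langle G,\beta\rangle|\ge\|\beta\|_K/3)\ge c$ for all real $y$. The probability stays above $c/2$ after intersection with $\{|U_0|\le C\}$, for $C$ large. Now condition on $\xi$ and use the lower bound in (A.6).

In the remaining case, $|z|\ge c\|\beta\|_K$. Under $P^{(T)}$ and given $G$, the vector $\xi$ has a density whose logarithm is $L_1$-Lipschitz, with $L_1$ independent of $T$, $G$, and $\theta_0\in\Theta(R)$. The density $f$ of $z'\xi/|z|$ inherits this property. Since $1\ge f(x)\int e^{-L_1|t|}dt$, we have $f\le L_1/2$. Hence $|\alpha+\langle X,\beta\rangle|\ge|z|/(2L_1)$ with $P^{(T)}$-probability at least $1/2$. ∎

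## B. Proofs of Lemmas

**Proof of Lemma A.1.** If a random variable satisfies $\|U\|_q\le L'\|U\|_2$, then Hölder's inequality applied to $E\,U^21\{|U|\ge\|U\|_2/2\}\ge\frac34\|U\|_2^2$ gives the Paley–Zygmund bound
$$
P(|U|\ge\|U\|_2/2)\ge\{3/(4L'^2)\}^{q/(q-2)}. \tag{B.1}
$$
By B2 this applies to $U=\eta(X;\delta)$ with $L'=1+L$. Also, $P(|\eta(X;\theta_0)|>t)\le R^2/t^2$, and outside this event $w\ge b''(0)e^{-\kappa t}$. For a large fixed $t$, we obtain
$$
E\big[\min(w,1)\,1\{|\eta(X;\delta)|\ge\|\delta\|/2\}\big]\ge c .
$$
Since $I(1)\le1$ and $P^{(1)}\le P/I(1)$, the first three claims follow.

Once $nI(1)\ge1$, the root of (4.1) is at least one, so $k_n^{2a+1}\ge nI(1)$. Finally, $k_n/n\le R^2/t^2+b''(0)e^{\kappa t}k_n^{-2a}$ for every $t$. Hence $k_n/n\to0$ uniformly. ∎

**Proof of Lemma A.2.** Write $d=d(\mu)$. Let $\mathcal T$ be the intersection of $\mathcal S$ with the closed span of $\{\psi_j:\rho_j\le\mu\}$. For $\delta=(\alpha,\beta)$, let $\beta_2$ be the $J$-orthogonal projection on $\mathcal T$ of the $\mathcal H_1$-component of $\beta$. Put $\delta_1=\delta-(0,\beta_2)$. Then
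$$
J(\beta_2)\le J(\delta),\qquad\|\beta_2\|_K^2\le\mu J(\delta).
$$
Moreover, $\delta_1$ lies in a fixed space $F$ of dimension at most $m+1+p+\#\{j:\rho_j>\mu\}\le(p+2)d$.

Let $\mathcal C$ be the class of sets $\{x:|\eta(x;\delta_1)|\ge t\}$ with $\delta_1\in F$ and $t\ge0$. These are unions of two half-spaces, so $\mathcal C$ has VC dimension $D\le Cd$. The maximal inequality for VC classes, with envelope $u$ (van der Vaart and Wellner (1996, Theorems 2.6.4 and 2.14.1)), gives
$$
E\sup_{H\in\mathcal C}\Big|\sum_iu_i1_H(X_i)-\bar n\tilde P(H)\Big|\le C(Dn\,Eu^2)^{1/2}\le C(d\bar n)^{1/2}. \tag{B.2}
$$

Let $(f_l)$ be a $J$-orthonormal basis of $\mathcal T$. Then $\sum_l\|f_l\|_K^2\le\sum_{\rho_j\le\mu}\rho_j\le2\mu d$. Use symmetrization and contraction (Ledoux and Talagrand (1991, Lemma 6.3 and Theorem 4.12)), followed by the Cauchy–Schwarz inequality and B4(b). This gives
$$
\begin{aligned}
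E\sup_{f\in\mathcal T,\,J(f)\le1}\Big|\sum_iu_i|\langle X_i,f\rangle|-\bar n\tilde E|\langle X,f\rangle|\Big|
&\le4\Big\{n\sum_lEu^2\langle X,f_l\rangle^2\Big\}^{1/2}\\
&\le C(\bar n\mu d)^{1/2}.
\end{aligned} \tag{B.3}
$$
By Markov's inequality, outside an event of probability $C(d/\bar n)^{1/2}$, the suprema in (B.2) and (B.3) are at most $c_0\bar n/2$ and $\bar n(\mu/c_0)^{1/2}$, respectively. We work on the event where both bounds hold.

If $|\delta|_s^2\le1024c_0^{-5}\mu J(\delta)$, the penalty term alone gives the claim. Otherwise $|\delta_1|_s\ge|\delta|_s/2$. So the indices with $|\eta_i(\delta_1)|\ge c_0|\delta|_s/2$ have total $u$-weight at least $c_0\bar n/2$. Also,
$$
\sum_iu_i|\langle X_i,\beta_2\rangle|\le2\bar n\{\mu J(\delta)/c_0\}^{1/2}\le\bar nc_0^2|\delta|_s/16 .
$$
Hence the indices with $|\langle X_i,\beta_2\rangle|>c_0|\delta|_s/4$ have weight at most $c_0\bar n/4$. It follows that $|\eta_i(\delta)|\ge c_0|\delta|_s/4$ on a set of weight at least $c_0\bar n/4$. For $|\delta|_s\le1$, the sum in the lemma is therefore at least $\bar nc_0^3|\delta|_s^2/64$. ∎

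**Proof of Lemma A.3.** The form $B$ defines an equivalent Hilbert norm on $\Theta$. Let $(f_l)$ be the $B$-orthonormal basis obtained by normalizing the intercept, a $K$-orthogonal basis of $\mathcal H_0$, and the $\psi_j$.

*Step 1: leverages.* Put $\ell_i=\sup_\delta\eta_i(\delta)^2/B(\delta)=\sum_l\eta_i(f_l)^2$. Then
$$
E\ell_i=1/N_0+(d-1)/N\le d/n,\qquad E\ell_i=O(n^{-\min(\zeta,1)}).
$$
By Minkowski's inequality and B2, $E\ell_i^{q/2}\le C(E\ell_i)^{q/2}$. Let $M=(\log n)^3$ and introduce the auxiliary weights $\omega_i=M1\{\ell_i>\bar c/M\}$. Since $q>2$,
$$
E\sum_i\omega_i\ell_i\le CnM^{q/2}E\ell_1^{q/2}\le CdM^{q/2}(E\ell_1)^{q/2-1}=o(d). \tag{B.4}
$$

*Step 2: a linear statistic.* The event $\Omega$ depends only on the design. Condition on a design in $\Omega$, and write $E_X$ for the conditional expectation. Let
$$
A(\delta)=\sum_i(w_i+\omega_i)\eta_i(\delta)^2+\tau J(\delta).
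$$
By homogeneity, $A\ge\bar cB$ on all of $\Theta$. So there are $z_i\in\Theta$ with $A(z_i,\delta)=\eta_i(\delta)$ for all $\delta$. Put $h_{ij}=A(z_i,z_j)$ and $v_i=h_{ii}=\sup_\delta\eta_i(\delta)^2/A(\delta)$. Then
$$
v_i\le\min\Big(\frac{\ell_i}{\bar c},\frac1{w_i+\omega_i}\Big)\le\frac1M,\qquad h_{ij}^2\le v_iv_j,\qquad\sum_jw_jh_{ij}^2\le v_i. \tag{B.5}
$$

Define $\tilde\delta=(\tilde\alpha,\tilde\beta)=\sum_jZ_jz_j$ and $t_i=\eta_i(\tilde\delta)=\sum_jh_{ij}Z_j$. For $|x|\le1$, (A.1) gives
$$
\log E_Xe^{xZ_j}=b(\eta_{0j}+x)-b(\eta_{0j})-xb'(\eta_{0j})\le e^\kappa w_jx^2/2 .
$$
Taking $x=\pm h_{ij}/\sqrt{v_i}$ and using (B.5), we find that $E_X\exp(|t_i|/\sqrt{v_i})\le C$. Thus, for any fixed $t_*>0$, the conditional probability that $\max_i|t_i|>t_*$ is at most $Cn\exp(-t_*\sqrt M)\to0$. Also $E_Xt_i^4\le Cv_i^2$. Because $w_iv_i\le1$,
$$
E_X\sum_iw_it_i^4\le C\sum_iw_iv_i^2\le C\sum_iv_i\le C\sum_i\ell_i. \tag{B.6}
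$$
The right side is free of the $w_i$, which is why no moment of the response is needed.

If a linear functional $\varphi$ has $A$-representer $z$, then
$$
E_X\varphi(\tilde\delta)^2=\sum_jw_j\eta_j(z)^2\le A(z)=\sup_\delta\varphi(\delta)^2/A(\delta). \tag{B.7}
$$
We use this twice. First, $N_0\tilde\alpha^2+N\|\tilde\beta\|_K^2=\sum_l\pi_lB(\tilde\delta,f_l)^2$. Here $\pi_l=1$ for the $m+1$ unpenalized directions and $\pi_l=N\rho_j/(N\rho_j+\tau)$ for the direction $\psi_j$. These coefficients sum to $d$, so
$$
E_X\{N_0\tilde\alpha^2+N\|\tilde\beta\|_K^2\}\le d/\bar c. \tag{B.8}
$$
Second, let $\Gamma=\sup_\delta|\sum_i\omega_it_i\eta_i(\delta)|/B(\delta)^{1/2}$. Then $\Gamma^2=\sum_l\varphi_l(\tilde\delta)^2$, where $\varphi_l(\delta)=\sum_i\omega_i\eta_i(f_l)\eta_i(\delta)$. By the Cauchy–Schwarz inequality, $\varphi_l(\delta)^2\le A(\delta)\sum_i\omega_i\eta_i(f_l)^2$. Hence
$$
E_X\Gamma^2\le\sum_i\omega_i\ell_i. \tag{B.9}
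$$

Integrate (B.6), (B.8), and (B.9) over $\Omega$, and use Step 1 and Markov's inequality. On $\Omega$, outside an event of probability $\varepsilon$,
$$
\max_i|t_i|\le t_*,\qquad \sum_iw_it_i^4+\Gamma^2+N_0\tilde\alpha^2+N\|\tilde\beta\|_K^2\le Cd. \tag{B.10}
$$

*Step 3: comparison.* Let $\mathcal L$ be $n$ times the criterion (2.2), and let $\tilde\theta=\theta_0+\tilde\delta$. Put
$$
\begin{aligned}
\Delta_i(x)&=b(\eta_{0i}+t_i+x)-b(\eta_{0i}+t_i)-xb'(\eta_{0i}+t_i),\\
r_i&=b'(\eta_{0i}+t_i)-b'(\eta_{0i})-w_it_i .
\end{aligned}
$$
For $\delta\in\Theta$ and $x_i=\eta_i(\delta)$, we have $\sum_iZ_ix_i=A(\tilde\delta,\delta)$. This gives the identity
$$
\mathcal L(\tilde\theta+\delta)-\mathcal L(\tilde\theta)=\sum_i\{\Delta_i(x_i)+r_ix_i\}-\sum_i\omega_it_ix_i+\tau J(\theta_0,\delta)+\frac\tau2J(\delta). \tag{B.11}
$$

Let $c_\kappa=e^{-2\kappa}/4$, and fix $t_*\le1$ with $\kappa e^\kappa t_*^2/2\le c_\kappa$. By B1, (A.1), and (B.10),
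$$
|r_i|\le\kappa e^\kappa w_it_i^2/2\le c_\kappa w_i,\qquad\Delta_i(x)\ge2c_\kappa w_i\min(x^2,|x|).
$$
The second bound follows from Taylor's formula for $|x|\le1$ and then from convexity for $|x|>1$. For $|x|\le1$, use $|r_ix|\le c_\kappa w_ix^2+r_i^2/(4c_\kappa w_i)$. For $|x|>1$, use $|r_ix|\le c_\kappa w_i|x|$. In both cases,
$$
\Delta_i(x)+r_ix\ge c_\kappa w_i\min(x^2,1)-Cw_it_i^4 .
$$

We also have $J(\theta_0,\delta)\ge-R^2-J(\delta)/4$. If $B(\delta)\le n$, then $\|\delta\|\le1$. So (B.10), (B.11), and the definition of $\Omega$ yield
$$
\mathcal L(\tilde\theta+\delta)-\mathcal L(\tilde\theta)\ge c_\kappa\bar cB(\delta)-C\{dB(\delta)\}^{1/2}-Cd-\tau R^2 .
$$
For a large constant $C_2$, the right side is positive on the sphere $B(\delta)=C_2(\tau+d)$. This sphere lies in $\{B\le n\}$ for large $n$.

The continuous convex function $\mathcal L$ attains its minimum over the corresponding closed ball about $\tilde\theta$. The minimizer is interior, and so it is a global minimizer. It is unique because, on $\Omega$, no $\delta\ne0$ has $J(\delta)=0$ and $\eta_i(\delta)=0$ for all $i$. Therefore $B(\hat\theta-\tilde\theta)\le C_2(\tau+d)$. The lemma follows from (B.10) and the triangle inequality. ∎
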